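# When does the maximum likelihood estimator of a quadratic interaction potential exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ Brownian particles in $\mathbb R^d$, attracting each other through the potential $\frac12x^T\Theta x$, over a time interval of length $t$. Chen defined the maximum likelihood estimator of $\Theta$ by maximizing over positive-definite matrices. We determine when this maximum is attained, for large $t$, every $N\ge2$, and $d$ proportional to $Nt$. There is a sharp phase transition, located where the norm of an explicit integral operator crosses one. For $\Theta=\theta I_d$ it occurs at $d=\gamma_1\theta(N-1)t$, where $2.4<\gamma_1<2.5$. It is the first of infinitely many transitions, at each of which the best symmetric fit acquires exactly $N-1$ further negative eigenvalues. For general $\Theta$ with eigenvalues $\theta_1\le\dots\le\theta_d$, the critical value of $(N-1)t$ is $\max_j j/\theta_j$ up to universal constants.

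## 1 Introduction

Particles joined by linear springs are a basic model of collective motion and of elastic fluctuations in molecules. A fitted stiffness matrix describes such a system only if it is positive definite, since a negative eigenvalue makes the fitted particles fly apart. Accordingly, Chen [6] defined the maximum likelihood estimator (MLE) as a maximizer over the positive-definite cone. That cone is open, so the maximizer need not exist. In this paper we ask how large the dimension can be before it ceases to exist, and we describe what happens beyond that point.

### 1.1 Interacting $N$-particle systems

The model of [6] is
$$dX^i_r=\Theta(\overline X_r-X^i_r)\,dr+dW^i_r,\qquad \overline X_r=\frac1N\sum_{l=1}^NX^l_r,\qquad 0\le r\le t. \tag{1.1}$$
The $W^i$ are independent standard Brownian motions in $\mathbb R^d$. The $X^i_0$ are i.i.d. $N(0,D)$ and independent of the $W^i$. A known scalar diffusion coefficient can be removed by rescaling space. We fix $0<a\le b$ and $\tau\ge0$, and assume that $\Theta$ is symmetric with
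$$aI_d\preceq\Theta\preceq bI_d,\qquad \|D\|\le\tau. \tag{1.2}$$
The matrices $D$ and $\Theta$ need not commute.

### 1.2 Exact decoupling

Put $n=N-1$ and $T=nt$. Let $O$ be an $n\times N$ matrix whose rows form an orthonormal basis of $(1,\dots,1)^\perp$. Then the processes $Y^i=\sum_lO_{il}X^l$ are i.i.d. Ornstein–Uhlenbeck (OU) processes:
$$dY^i_r=-\Theta Y^i_r\,dr+d\widetilde W^i_r,\qquad Y_0^i\sim N(0,D),\qquad i=1,\dots,n.$$
Our answer depends on the model through the measure
$$\mu_\Theta=\frac1T\sum_{j=1}^d\delta_{\theta_j},$$
where $\theta_1\le\dots\le\theta_d$ are the eigenvalues of $\Theta$. Its total mass is $d/T$.

### 1.3 Existing literature

Likelihood theory for mean-field systems goes back to Kasonga [13]. After defining the constrained MLE, Chen [6] replaces it by the maximizer over all square matrices, corrects that matrix to make it positive definite, and bounds the error when $N$ is at least of order $d^2$. Error bounds for high-dimensional linear drifts also appear in [7, 9, 16] and, in discrete time, in [19]. Such bounds can give sufficient conditions for a fit to be stable, but do not locate a threshold.

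The closest question is that of Costa, Hoshisashi, Morone, Rogers and Barucca [8]. They study false diagnoses of instability for a discretely sampled OU process, using an effective-sample-size approximation and simulations. Existence thresholds for MLEs are known in other models, notably logistic regression [5] and Gaussian graphical models [10]. We know of no earlier sharp threshold for (1.1), even in the case $N=2$ of a single reversible OU process.

Several of our tools come from random matrix theory. The system (2.3) below is the continuous-time form of the Marčenko–Pastur equations of Liu, Aue and Paul [14], and we derive it by the Gaussian method of [17]. Those equations describe the bulk of a spectrum, whereas existence is decided by outliers. A finite-rank perturbation has finitely many outlier transitions [1]. A cascade of transitions governed by a compact operator was described, for a correlated Wigner model, in [11].

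### 1.4 Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\mu|$ for the mass of a measure. Constants $C,c>0$ may change between lines and never depend on $N,d,t$.

## 2 Maximum likelihood estimation

By Girsanov's theorem, the log-likelihood given the initial positions is
$$\ell(A)=\sum_{i=1}^N\Big[\int_0^tA(\overline X_r-X^i_r)\cdot dX^i_r-\frac12\int_0^t|A(\overline X_r-X^i_r)|^2dr\Big].$$
We say that *the MLE exists* if $\ell$ attains its supremum over the symmetric positive-definite matrices. Define
$$M=\frac1T\sum_{i=1}^n\int_0^tY^i_r(Y^i_r)^Tdr,\qquad U=\frac{(Y^1_t,\dots,Y^n_t)}{\sqrt T},\qquad V=\frac{(Y^1_0,\dots,Y^n_0)}{\sqrt T}. \tag{2.1}$$

**Lemma 2.1.** *Almost surely $M\succ0$, and $\ell$ has a unique maximizer $\hat\Theta$ among symmetric matrices. It solves*
$$\hat\Theta M+M\hat\Theta=I_d-UU^T+VV^T. \tag{2.2}$$
*The MLE exists if and only if $\hat\Theta\succ0$, and then it equals $\hat\Theta$.*

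*Proof.* If $x^TMx=0$, then $x\cdot Y^1$ vanishes identically. The quadratic covariation matrix of $Y^1$ is almost surely $tI_d$, so $x=0$. Since $O^TO$ is the centering projection, Itô's formula gives, for symmetric $A$,
$$\ell(A)=\tfrac T2\operatorname{tr}\big[A(I_d-UU^T+VV^T)-AMA\big].$$
This quadratic is strictly concave, and (2.2) is the equation for its critical point. A maximizer over an open set must be that point. ∎

Only the term $-UU^T$, which comes from the last snapshot, can destroy positivity. In an eigenbasis of $M$, solving (2.2) divides the $(j,l)$ entry by $\lambda_j+\lambda_l$. Each column of $U$ therefore contributes a Cauchy matrix, weighted by the spectral measure of $M$ at that column. We now define the limit of this matrix.

Let $\mu$ be a nonzero finite measure on $[a,b]$. For $s>0$ consider the system
$$g_s(\theta)=\frac1{s+\eta_s(\theta)},\qquad \eta_s(\theta)=\int_{\mathbb R}\frac{d\omega/2\pi}{(\theta^2+\omega^2)(1+f_s(\omega))},\qquad f_s(\omega)=\int\frac{g_s(\theta)\,\mu(d\theta)}{\theta^2+\omega^2}. \tag{2.3}$$
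On nonnegative $g\in L^\infty(\mu)$, the fixed-point map has Lipschitz constant at most $|\mu|/(2a^3s^2)$. So there is a unique nonnegative solution for large $s$. Lemma 4.1 shows that
$$\psi(s):=\int_{\mathbb R}\log(1+f_s(\omega))\frac{d\omega}{2\pi}=\int\frac{\nu(d\lambda)}{\lambda+s} \tag{2.4}$$
for a measure $\nu$ on $(0,\infty)$ of mass $\frac12\int\theta^{-1}d\mu$. Define an operator on $L^2(\nu)$ by
$$(B\phi)(\lambda)=\int\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}\,\phi(\lambda')\,\nu(d\lambda').$$

Let $\varpi$ be the probability measure $\operatorname{sech}(\pi\xi)\,d\xi$ on $\mathbb R$. We use the classical identity (cf. [2, Ch. 5])
$$\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}=\operatorname{sech}\Big(\frac12\log\frac\lambda{\lambda'}\Big)=\int(\lambda/\lambda')^{\mathrm i\xi}\,\varpi(d\xi). \tag{2.5}$$
It gives $B=JJ^*$, where $J:L^2(\varpi)\to L^2(\nu)$ is defined by $J\phi(\lambda)=\int\lambda^{\mathrm i\xi}\phi(\xi)\varpi(d\xi)$. Hence $B\succeq0$ and $\operatorname{tr}B=|\nu|$. Write $\beta_1\ge\beta_2\ge\cdots$ for its eigenvalues.

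For later use, put $\Psi(s)=s\psi(s)$ and $\phi_s(\xi)=(2s)^{-1/2}s^{-\mathrm i\xi}$. Then $J\phi_s(\lambda)=\sqrt{2\lambda}/(\lambda+s)$, and
$$\langle\phi_s,\phi_{s'}\rangle=\frac1{s+s'},\qquad\langle J\phi_s,J\phi_{s'}\rangle=2\,\frac{\Psi(s)-\Psi(s')}{s-s'}. \tag{2.6}$$
The last quotient is read as $\Psi'(s)$ when $s=s'$.

## 3 Phase transition

The following is our main result.

**Theorem 3.1.** *Let $\mu$ be a nonzero finite measure on $[a,b]$, and put $k=\#\{j:\beta_j>1\}$ and $k'=\#\{j:\beta_j\ge1\}$. There are $t_0,c>0$ and a weak neighborhood $\mathcal O$ of $\mu$, depending only on $\mu,a,b,\tau$, with the following property. Suppose that $N\ge2$, $t\ge t_0$, (1.2) holds and $\mu_\Theta\in\mathcal O$. Then, with probability at least $1-e^{-c(N-1)t}$, the matrix $\hat\Theta$ has at least $k(N-1)$ negative eigenvalues and at most $k'(N-1)$ nonpositive ones.*

*In particular, on this event the MLE exists if $\beta_1<1$ and does not exist if $\beta_1>1$. If $1$ is not an eigenvalue of $B$, then $\hat\Theta$ has exactly $k(N-1)$ negative eigenvalues.*

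The next result locates the boundary $\beta_1=1$ up to universal constants. Put $R(\mu)=\sup_{x\ge a}\mu([a,x])/x$, so that
$$R(\mu_\Theta)=\frac1{(N-1)t}\max_{j\le d}\frac j{\theta_j}.$$

**Theorem 3.2.** *For every $\mu$,*
$$\frac{R(\mu)-3}6\le\beta_1\le\min\Big\{2\pi R(\mu),\ \frac12\int\theta^{-1}d\mu\Big\}.$$
*Thus Theorem 3.1 gives existence if $R(\mu)<1/(2\pi)$, and nonexistence if $R(\mu)>9$.*

For an isotropic potential, the transitions occur at a universal sequence of points.

**Theorem 3.3.** *There are universal constants $0=\gamma_0<\gamma_1<\gamma_2<\cdots$, with*
$$2.4<\gamma_1<2.5\qquad\text{and}\qquad\log\gamma_k\sim\pi\sqrt k\quad(k\to\infty),$$
*for which the following holds. Let $\Theta=\theta I_d$ with $\theta$ fixed, and let $\|D\|\le\tau$. Suppose that $t\to\infty$, that $N\ge2$ varies arbitrarily, and that*
$$\frac d{\theta(N-1)t}\to\gamma\in(\gamma_k,\gamma_{k+1}).$$
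*Then, with probability tending to one, $\hat\Theta$ is invertible and has exactly $k(N-1)$ negative eigenvalues.*

Short observation windows behave differently.

**Proposition 3.4.** *Let $\Theta=\theta I_d$ and $D=I_d/(2\theta)$. If $t\to0$, $d\to\infty$ and $d/(\theta(N-1)t)\to\gamma\in(0,\infty)$, then $\lambda_{\min}(\hat\Theta)\to\theta(1-2\sqrt\gamma)$ in probability. The existence threshold is then $\gamma=1/4$.*

We make four comments.

First, Theorem 3.1 is uniform in $N$. It covers two particles observed for a long time, and also the mean-field limit at any fixed $t\ge t_0$. In the latter case the number of negative eigenvalues diverges, yet it is determined exactly. The initial covariance does not affect the thresholds.

Second, neither the condition number of $\Theta$ nor $\operatorname{tr}\Theta^{-1}$ decides existence. If $\mu$ is $1/7$ times Lebesgue measure on $[a,b]$, then $\beta_1<1$. Yet $\operatorname{tr}\Theta^{-1}/T$ is close to $\frac17\log(b/a)$, which can be arbitrarily large.

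Third, particles and time are not interchangeable. When $D=I_d/(2\theta)$ and $\Theta=\theta I_d$, the expected Hessian of $\ell$ depends on $(N,t)$ only through $T$. Nevertheless, for a given $T$, long trajectories tolerate between $9.6$ and $10$ times the dimension that short ones do.

Fourth, our constants $t_0$ and $c$ are not explicit. We do not treat intermediate horizons or the critical windows around the thresholds.

The proofs use the lemmas of Section 4. Call a sequence of models satisfying (1.2) *admissible* if $t\to\infty$ and $\mu_\Theta\to\mu$ weakly. Admissible sequences exist for every $\mu$. Along any of them, $n=o(T)$ and eventually $d\le2|\mu|T$.

*Proof of Theorem 3.1.* If the theorem were false, there would be an admissible sequence whose $m$-th model violates the conclusion with probability greater than $e^{-T/m}$.

Take $s_0$ from Lemma 4.1. Apply Lemma 4.3 with $K^2=2\tau|\mu|+1$ to obtain a finite set $\mathcal S$ and $\varepsilon>0$. Note that eventually $\|\mathbb EV^TV\|=T^{-1}\operatorname{tr}D\le K^2-1$. By Lemmas 4.1 and 4.2, the hypotheses (4.7) of Lemma 4.3 eventually hold with probability at least $1-e^{-cT}$, for some fixed $c>0$. This is a contradiction. ∎

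*Proof of Theorem 3.2.* The trace gives $\beta_1\le\frac12\int\theta^{-1}d\mu$. For the other bounds we first show that
$$\sup_{s>0}4s\Psi'(s)\le\beta_1\le\frac\pi2\sup_{s>0}4s\Psi'(s), \tag{3.1}$$
a version of Bonsall's test for Hankel operators [4]. The left inequality follows from (2.6).

For the right inequality, note that $4s\Psi'(s)=\int\operatorname{sech}^2(\frac12\log\frac\lambda s)\,d\nu$. The ratio of the Fourier transforms of $\operatorname{sech}(x/2)$ and $\operatorname{sech}^2(x/2)$ is
$$\frac{\tanh\pi\xi}{2\xi}=\frac1\pi\sum_{m\ge0}\frac1{\xi^2+(m+1/2)^2}.$$
This is the Fourier transform of a positive measure of mass $\pi/2$. So $\operatorname{sech}(x/2)$ is a mixture of translates of $\operatorname{sech}^2(x/2)$ with that total weight, and Schur's test completes (3.1).

Let $\chi(x)=\log(1+x)-x/(1+x)$, which increases on $[0,\infty)$. Differentiating (2.4) gives
$$\Psi'(s)=\int\chi(f_s)\frac{d\omega}{2\pi}+\int\eta_s\,\partial_s(sg_s)\,d\mu. \tag{3.2}$$
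By Lemma 4.1, $g_s(\theta)=\int(\lambda+s)^{-1}m_\theta(d\lambda)$ for a probability measure $m_\theta$ on $[0,\infty)$. By Cauchy–Schwarz, it follows that
$$0\le\partial_s(sg_s)\le g_s-sg_s^2=\eta_sg_s^2.$$
Since $\eta_s\le1/(2\theta)$, the second integrand in (3.2) lies between $0$ and $(1+2s\theta)^{-2}$.

Write $R=R(\mu)$. Every decreasing $\varphi\ge0$ satisfies $\int\varphi\,d\mu\le R\int_0^\infty\varphi$. Thus the second term of (3.2) is at most $R/(2s)$. Using $g_s\le1/s$, we also get $f_s(\omega)\le\pi R/(2s|\omega|)$. As $\int_0^\infty\chi(1/y)\,dy=1$, the first term is at most $R/(2s)$ as well. Now (3.1) gives $\beta_1\le2\pi R$.

For the lower bound we may assume $R>3$. Choose $x$ with $\mu([a,x])=Rx$, and $s$ with $1+2sx=R/3$. For $\theta\le x$ we have $g_s(\theta)\ge2\theta/(1+2sx)=6\theta/R$. Moreover,
$$\int_{[a,x]}\theta\,d\mu=\int_0^x\mu((y,x])\,dy\ge\int_0^xR(x-y)\,dy=\frac{Rx^2}2.$$
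Hence $f_s(\omega)\ge3x^2/(x^2+\omega^2)$. The first term of (3.2) is therefore at least $x-3x/4=x/4$, and (3.1) gives $\beta_1\ge sx=(R-3)/6$. ∎

*Proof of Theorem 3.3.* Replacing $Y_r$ by $\sqrt\theta\,Y_{r/\theta}$ reduces to $\theta=1$ and $\mu=\gamma\delta_1$. Write $\nu_\gamma$ and $\beta_k(\gamma)$ for the corresponding objects. The $\beta_k(\gamma)$ are the eigenvalues of the form $\phi\mapsto\int|J\phi|^2d\nu_\gamma$ on the fixed space $L^2(\varpi)$.

If $\phi\neq0$, then $J\phi$ is a nonzero real-analytic function on $(0,\infty)$. By Lemma 4.4, $\nu_\gamma$ has a density, and for $\gamma'>\gamma$ the difference $\nu_{\gamma'}-\nu_\gamma$ is a positive measure. Its mass is $(\gamma'-\gamma)/2$. By the min-max principle, each $\beta_k(\gamma)$ is therefore positive, continuous and strictly increasing in $\gamma$. It is at most $\gamma/(2k)$, and by Lemma 4.5 it exceeds $1$ for large $\gamma$. Define $\gamma_k$ by $\beta_k(\gamma_k)=1$, and note that $\gamma_k\ge2k$.

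The eigenvalues are simple. Indeed, $\nu_\gamma$ has compact support, and if $B\phi=\beta\phi$ with $\phi$ real, the form of the kernel gives
$$\beta\int\lambda\phi^2d\nu_\gamma=\Big(\int\sqrt\lambda\,\phi\,d\nu_\gamma\Big)^2.$$
So no eigenfunction with $\beta>0$ is orthogonal to $\sqrt\lambda$, which rules out an eigenspace of dimension two or more. Hence $\gamma_k<\gamma_{k+1}$.

The eigenvalue count now follows from Theorem 3.1. Lemma 4.5 gives the asymptotics of $\gamma_k$, and Lemma 4.6 gives the bounds on $\gamma_1$. ∎

*Proof of Proposition 3.4.* Take $\theta=1$ and note that $d/n\to0$. By Itô's formula and (2.2),
$$(\hat\Theta-I_d)M+M(\hat\Theta-I_d)=-(\Xi+\Xi^T),\qquad\Xi=\frac1T\sum_i\int_0^td\widetilde W^i_r\,(Y^i_r)^T.$$
Define $M'$ and $\Xi'$ like $M$ and $\Xi$, with $Y^i_r-Y^i_0$ in place of $Y^i_r$. The Gaussian sample covariance bound [20, Ch. 4], applied at each time, gives $\mathbb E\|M-I_d/2\|\le C\sqrt{d/n}$ and $\mathbb E\|M'\|\le Ct$.

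For unit vectors $x,y$, the variable $x^T\Xi'y$ is the terminal value of a continuous martingale with bracket $y^TM'y/T$. The exponential martingale inequality [18] gives
$$\mathbb P\big(x^T\Xi'y>u,\ \|M'\|\le\sqrt t\big)\le e^{-Tu^2/(2\sqrt t)}.$$
A union bound over two $1/4$-nets, each of size at most $9^d$, shows that $\|\Xi'\|\to0$ in probability.

Conditioning on the initial values, we can write $\Xi-\Xi'=T^{-1/2}\mathcal G M_0^{1/2}$. Here $\mathcal G$ has i.i.d. standard normal entries, and $M_0=n^{-1}\sum_iY_0^i(Y_0^i)^T$ satisfies $\|M_0-I_d/2\|\to0$ in probability. Therefore
$$\big\|\hat\Theta-I_d+(2T)^{-1/2}(\mathcal G+\mathcal G^T)\big\|\to0$$
in probability. The largest eigenvalue of $(2d)^{-1/2}(\mathcal G+\mathcal G^T)$ tends to $2$ [17], which proves the claim. ∎

## 4 Technical lemmas

### 4.1 The spectral measure at the last snapshot

In this subsection we work along an admissible sequence, in coordinates where $\Theta$ is diagonal. Write $G=G_s=(M+sI_d)^{-1}$. Constants may depend on $s,\mu,a,b,\tau$. We use integration by parts, the Poincaré inequality and Lipschitz concentration for Gaussian measures [3].

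Write $Y^i_r=e^{-\Theta r}D^{1/2}\zeta^i+\int_0^re^{-\Theta(r-u)}d\widetilde W^i_u$ with standard normal $\zeta^i$. By Young's inequality, a Cameron–Martin shift of $(\zeta,\widetilde W)$ of norm one changes the paths by functions $y^i$ satisfying
$$\sum_i\Big(\int_0^t|y^i_r|^2dr+|y^i_0|^2+|y^i_t|^2\Big)\le C.$$
We have $M=ZZ^*$, where $Z\phi=T^{-1/2}\sum_i\int_0^tY^i_r\phi_i(r)\,dr$ for $\phi\in L^2([0,t];\mathbb R^n)$. Also $dG=-G(dZ\,Z^*+Z\,dZ^*)G$, with $\|G\|\le1/s$ and $\|GZ\|\le1/(2\sqrt s)$. Consequently,
$$U,\ V\text{ and }G\text{ are }CT^{-1/2}\text{-Lipschitz functions of the Gaussian input, in operator norm.} \tag{4.1}$$

**Lemma 4.1 (Convergence in mean).** *There are probability measures $m_\theta$ on $[0,\infty)$, and a measure $\nu$ on $(0,\infty)$ of mass $\frac12\int\theta^{-1}d\mu$, such that (2.3) and (2.4) hold for all $s>0$ with $g_s(\theta)=\int(\lambda+s)^{-1}m_\theta(d\lambda)$. Moreover, there is $s_0=s_0(\mu,a,b,\tau)$ such that, for $s\ge s_0$,*
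$$\big\|\mathbb EU^TU-|\nu|I_n\big\|+\big\|\mathbb EU^TG_sU-\psi(s)I_n\big\|+\big\|\mathbb EU^TG_sV\big\|\to0.$$

*Proof.* Write $Y=Y^1$, $H(p,q)=T^{-1}Y_p^TGY_q$ and $h=\mathbb EH$. Note that $\mathbb EH(p,q)^2\le C$. The joint law of the paths is invariant under permutations and individual sign changes, and these leave $M$ unchanged. Hence
$$\mathbb EU^TGU=h(t,t)I_n,\qquad\mathbb EU^TGV=h(t,0)I_n.$$
Let $K_\theta(r)=e^{-\theta|r|}/(2\theta)$, whose Fourier transform is $1/(\theta^2+\omega^2)$. The covariance of $Y$ is
$$\Sigma(p,q):=\mathbb EY_pY_q^T=\operatorname{diag}\big(K_{\theta_j}(p-q)\big)+e^{-\Theta p}\big(D-(2\Theta)^{-1}\big)e^{-\Theta q}.$$
Thus $\|\Sigma(p,q)\|\le Ce^{-a|p-q|}$. Also $\mathbb EU^TU=T^{-1}\operatorname{tr}\Sigma(t,t)\,I_n$, and the scalar factor tends to $\frac12\int\theta^{-1}d\mu$.

*Step 1: a subsequential limit.* Let $m_j$ be the expected spectral measure of $M$ at the coordinate vector $\mathbf e_j$, and put $g_j=\mathbb EG_{jj}$. Since $\mathbb EM_{jj}\le C$, the measures $T^{-1}\sum_j\delta_{\theta_j}\otimes m_j$ are tight. Pass to a subsequence along which they converge, and write the limit as $\mu(d\theta)m_\theta(d\lambda)$. Define $g_s$ from $m_\theta$ as in the statement, and define $\eta_s,f_s$ by the last two formulas of (2.3). For each $r$,
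$$\frac1T\sum_jg_jK_{\theta_j}(r)\to\kappa(r):=\int g_s(\theta)K_\theta(r)\,\mu(d\theta). \tag{4.2}$$
The Fourier transform of $\kappa$ is $f_s$.

*Step 2: integration by parts.* Integrating by parts in $Y_{p,j}$ differentiates the path $Y$ in the direction $r\mapsto\Sigma(r,p)\mathbf e_j$. This gives
$$\begin{aligned}\mathbb E[Y_{p,j}(GY_q)_j]={}&\mathbb E(G\Sigma(q,p))_{jj}-\int_0^t\mathbb E\big[(G\Sigma(r,p))_{jj}H(r,q)\big]dr\\&-\frac1T\int_0^t\mathbb E\big[(GY_r)_j(\Sigma(p,r)GY_q)_j\big]dr.\end{aligned}$$
By Cauchy–Schwarz, the absolute values of the last term sum over $j$ to at most $C$. By (4.1) and the Poincaré inequality, $(G\Sigma(r,p))_{jj}$ has standard deviation at most $CT^{-1/2}e^{-a|p-r|}$. Put
$$\sigma_j(p,q)=\mathbb E(G\Sigma(q,p))_{jj}=g_jK_{\theta_j}(p-q)+O(e^{-a(p+q)}). \tag{4.3}$$
We obtain
$$\mathbb E[Y_{p,j}(GY_q)_j]=\sigma_j(p,q)-\int_0^t\sigma_j(p,r)h(r,q)\,dr+\epsilon_j(p,q), \tag{4.4}$$
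where $T^{-1}\sum_j|\epsilon_j(p,q)|\le CT^{-1/2}$ uniformly in $p,q$.

*Step 3: solving for $h$.* Let $\sigma=T^{-1}\sum_j\sigma_j$. Summing (4.4) over $j$ gives
$$h(p,q)+\int_0^t\sigma(p,r)h(r,q)\,dr=\sigma(p,q)+O(T^{-1/2}).$$
We have $|\sigma(p,q)|\le C_0s^{-1}e^{-a|p-q|}$ with $C_0$ independent of $s$. Choose $s_0\ge8C_0/a$ so large that (2.3) has a unique nonnegative solution for $s\ge s_0$. For such $s$, the iterated kernels on $[0,t]$ satisfy $|\sigma^{(m)}(p,q)|\le C2^{-m}e^{-a|p-q|/2}$. A Neumann series in the supremum norm yields
$$h(p,q)=\sum_{m\ge1}(-1)^{m-1}\sigma^{(m)}(p,q)+O(T^{-1/2}).$$
In particular, $h(t,0)\to0$.

By (4.2), (4.3) and dominated convergence, we may pass to the limit term by term. Note that $0\le f_s\le\|\kappa\|_{L^1}\le1/2$. For fixed $r$, uniformly in $p\in[\sqrt t,t-\sqrt t]$,
$$h(p+r,p)\to\sum_{m\ge1}(-1)^{m-1}\kappa^{*m}(r)=\int e^{\mathrm i\omega r}\frac{f_s}{1+f_s}\frac{d\omega}{2\pi}. \tag{4.5}$$
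At the endpoint, measuring time backwards from $t$, we get instead
$$\sigma^{(m)}(t,t)\to\int_{(0,\infty)^{m-1}}\kappa(r_1)\kappa(r_2-r_1)\cdots\kappa(-r_{m-1})\,dr.$$
This integral runs over $m$ increments that sum to zero and have positive proper partial sums. For almost every list of increments with sum zero, exactly one cyclic shift has this property, namely the shift that starts at the minimum (cf. [12]). The integral therefore equals $\kappa^{*m}(0)/m$, and
$$h(t,t)\to\sum_{m\ge1}\frac{(-1)^{m-1}}m\int f_s^m\frac{d\omega}{2\pi}=\int\log(1+f_s)\frac{d\omega}{2\pi}. \tag{4.6}$$
The right side is the filtering-error formula of Yovits and Jackson [21].

*Step 4: closing the equations.* From $MG=I_d-sG$ and exchangeability,
$$1-sg_j=\frac1t\int_0^t\mathbb E[Y_{p,j}(GY_p)_j]\,dp.$$
Insert (4.3)–(4.5) and use Parseval's identity. The result is $1-sg_j=g_j\eta_s(\theta_j)+\epsilon_j'$ with $T^{-1}\sum_j|\epsilon_j'|\to0$. Testing against continuous functions of $\theta_j$ shows that $g_s(s+\eta_s)=1$ holds $\mu$-almost everywhere. So $g_s$ solves (2.3) for $s\ge s_0$. By uniqueness, the limit (4.6) does not depend on the subsequence.

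*Step 5: the measure $\nu$.* The expected spectral measure of $M$ at $Y_t/\sqrt T$ integrates $(\lambda+s)^{-1}$ to $h(t,t)$. By Wick's formula, its first moment is
$$\frac1{T^2}\sum_i\int_0^t\mathbb E(Y_t\cdot Y^i_r)^2dr\le\frac{C(Td+d^2)}{T^2}\le C.$$
These measures therefore converge weakly to a measure $\nu$ on $[0,\infty)$. It has the stated mass and satisfies (2.4) for $s\ge s_0$.

For $\operatorname{Re}s>0$ we have $\operatorname{Re}f_s>0$ and $|f_s(\omega)|\le|\mu|/((a^2+\omega^2)\operatorname{Re}s)$. All terms in (2.3) and (2.4) are thus analytic there, and the identities extend to every $s>0$. Finally,
$$\psi(s)\le\int\log\Big(1+\frac{|\mu|}{s\omega^2}\Big)\frac{d\omega}{2\pi}=\sqrt{|\mu|/s},$$
so $\nu(\{0\})=\lim_{s\downarrow0}s\psi(s)=0$. ∎

**Lemma 4.2 (Concentration).** *Let $\mathcal U=(U\ V)\in\mathbb R^{d\times2n}$, and let $F$ be $I_d$ or $G_s$. For each $\varepsilon>0$ there is $c>0$ such that eventually*
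$$\mathbb P\big(\|\mathcal U^TF\mathcal U-\mathbb E\,\mathcal U^TF\mathcal U\|>\varepsilon\big)\le e^{-cT}.$$

*Proof.* Fix a unit vector $v\in\mathbb R^{2n}$ and put $x=\mathcal Uv$. Then $\mathbb E|x|^4\le C_1^4$ for a constant $C_1$. Let $\hat x$ be the projection of $x$ onto the ball of radius $C_1+1$. By (4.1) and Gaussian concentration, $\mathbb P(x\ne\hat x)\le e^{-cT}$. By Cauchy–Schwarz, $\mathbb Ex^TFx-\mathbb E\hat x^TF\hat x\to0$ uniformly in $v$.

The variable $\hat x^TF\hat x$ is $CT^{-1/2}$-Lipschitz, again by (4.1). So eventually
$$\mathbb P\big(|x^TFx-\mathbb Ex^TFx|>\varepsilon/2\big)\le3e^{-cT}.$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Such a net can be chosen with at most $9^{2n}=e^{o(T)}$ points, and a union bound finishes the proof. ∎

### 4.2 Inertia of the Lyapunov solution

**Lemma 4.3.** *Given $s_0,K>0$, there are a finite set $\mathcal S\subset[s_0,\infty)$ and $\varepsilon>0$ with the following property. Let $M\succ0$ and $U,V\in\mathbb R^{d\times n}$ be deterministic matrices of any dimensions such that, for all $s\in\mathcal S$,*
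$$\|V\|\le K,\qquad\big\|U^TU-|\nu|I_n\big\|+\|U^TG_sU-\psi(s)I_n\|+\|U^TG_sV\|\le\varepsilon. \tag{4.7}$$
*Then the solution of (2.2) has at least $kn$ negative eigenvalues and at most $k'n$ nonpositive ones.*

*Proof.* Suppose not. Then there is a sequence of counterexamples along which the sum in (4.7) tends to zero for every rational $s\ge s_0$. We claim that
$$\Big\|U^T\varphi(M)U-\Big(\int\varphi\,d\nu\Big)I_n\Big\|\to0,\qquad\|U^T\varphi(M)V\|\to0 \tag{4.8}$$
for every bounded continuous $\varphi:(0,\infty)\to\mathbb C$.

The functions $(\lambda+s)^{-1}$ with rational $s\ge s_0$ span a dense subspace of $C_0([0,\infty))$, because a measure annihilating them has zero Stieltjes transform. So (4.8) holds for compactly supported $\varphi$. For a compactly supported continuous cutoff $0\le\varphi_0\le1$,
$$\|(1-\varphi_0)(M)U\|^2\le\|U^TU-U^T\varphi_0(M)U\|\to\int(1-\varphi_0)\,d\nu.$$
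The limit can be made arbitrarily small, which proves the claim.

Define $\Gamma_U:L^2(\varpi;\mathbb C^n)\to\mathbb C^d$ by $\Gamma_U\phi=\int M^{\mathrm i\xi}U\phi(\xi)\,\varpi(d\xi)$, and define $\Gamma_V$ likewise. Solving (2.2) in an eigenbasis of $M$ and using (2.5), we find
$$2M^{1/2}\hat\Theta M^{1/2}=I_d-P+Q,\qquad P=\Gamma_U\Gamma_U^*,\quad Q=\Gamma_V\Gamma_V^*.$$
The operators $\Gamma_U^*\Gamma_U$ and $\Gamma_U^*\Gamma_V$ have kernels $U^TM^{\mathrm i(\xi'-\xi)}U$ and $U^TM^{\mathrm i(\xi'-\xi)}V$. An operator with matrix kernel $\mathcal K$ has norm at most $(\iint\|\mathcal K\|^2d\varpi\,d\varpi)^{1/2}$, whatever the value of $n$. So (4.8) and dominated convergence give
$$\|\Gamma_U^*\Gamma_U-(J^*J)\otimes I_n\|\to0,\qquad\|QP\|\to0.$$

Choose $\delta\in(0,1/2)$ so that $B$ has no eigenvalue in $[1-2\delta,1+2\delta]$ other than possibly $1$. By Weyl's inequality, eventually $P$ has at least $kn$ eigenvalues above $1+\delta$, and at most $k'n$ above $1-\delta$.

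On the span of the eigenvectors of $P$ with eigenvalue above $1+\delta$, we have $|Qx|\le\|QP\|\,|x|$. So $I_d-P+Q$ is eventually negative definite there. On the span of those with eigenvalue at most $1-\delta$ it is positive definite, since $Q\succeq0$. By the min-max principle and Sylvester's law of inertia, the conclusion eventually holds. This is a contradiction. ∎

### 4.3 The isotropic operator

Let $\mu=\gamma\delta_1$ and $w=\sqrt{1+\gamma g_s(1)}$. Then $1+f_s=(w^2+\omega^2)/(1+\omega^2)$, so $\eta_s(1)=1/(2w)$ and
$$\psi(s)=w-1,\qquad s=\frac\gamma{w^2-1}-\frac1{2w}. \tag{4.9}$$
For $s>0$, the last equation has one root in each of $(-\infty,-1)$, $(-1,0)$ and $(1,\infty)$. It therefore determines $w>1$. With $z=-s$, it becomes
$$2zw^3-w^2+2(\gamma-z)w+1=0. \tag{4.10}$$
In this subsection, constants do not depend on $\gamma$.

**Lemma 4.4.** *The measure $\nu_\gamma$ is supported in $[1/(4+16\gamma),\,1+4\gamma/3]$ and has a density that is nondecreasing in $\gamma$. Let $\gamma\ge1$ and $L=\log\gamma$, and let $\rho$ be the density of $\nu_\gamma$ in the variable $x=\log\lambda$. Then*
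$$c\,e^{(x+L)/2}\,\mathbf 1_{|x|\le L-C}\le\rho(x)\le C\,e^{(x+L)/2}\,\mathbf 1_{|x|\le L+3}. \tag{4.11}$$

*Proof.* The function $w(z)=1+\int(\lambda-z)^{-1}d\nu_\gamma$ maps the upper half-plane to itself, and it solves (4.10) by analytic continuation. For $\operatorname{Im}z>0$ the cubic has no real root. As $z\to\mathrm i\infty$, its roots are $1-\gamma/(2z)$, $-1+\gamma/(2z)$ and $1/(2z)$, up to $O(|z|^{-2})$. So exactly one root lies in the upper half-plane, and it is $w(z)$. By continuity of roots and Stieltjes inversion, $\nu_\gamma$ has density $y/\pi$, where $y=y(\lambda,\gamma)$ is the largest imaginary part of a root at $z=\lambda$.

Suppose $y>0$, and call the roots $w,\bar w,w_3$, with $\operatorname{Im}w=y$. Their product is $-1/(2\lambda)$ and their sum is $1/(2\lambda)$, so $w_3<0<\operatorname{Re}w$. Implicit differentiation gives
$$\partial_\gamma y=\frac1{2\lambda y}\operatorname{Re}\frac w{w-w_3}>0.$$
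Since $y$ is continuous in $\gamma$, it is nondecreasing.

The same observation shows that $y=0$ whenever the cubic has a positive root. The function $1/(2w)-\gamma/(w^2-1)$ takes every value in $[1+4\gamma/3,\infty)$ on $(0,1/2]$. It takes every value in $(0,1/(4+16\gamma)]$ on $(1,1+4\gamma]$. This proves the statement about the support.

Finally, substituting $w=\sqrt{\gamma/\lambda}\,v$ turns (4.10) at $z=\lambda$ into
$$v^3-\epsilon_1v^2+(1-\epsilon_2)v+\epsilon_1\epsilon_2=0,\qquad\epsilon_1=\frac1{2\sqrt{\gamma\lambda}},\quad\epsilon_2=\frac\lambda\gamma,$$
and $\rho=\pi^{-1}\sqrt{\gamma\lambda}\,\max\operatorname{Im}v$. On $|x|\le L+3$ the coefficients are bounded, hence so are the roots. On $|x|\le L-C$ with $C$ large, the roots are close to $0$ and $\pm\mathrm i$. This proves (4.11). ∎

**Lemma 4.5.** *As $\gamma\to\infty$, $\ \#\{j:\beta_j(\gamma)>1\}\sim\pi^{-2}\log^2\gamma$.*

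*Proof.* We treat the Fredholm determinant as the partition function of a gas, as is done for related kernels in [15]. Fix $|\alpha|<1$, and put $u=e^{-\alpha L}$ and $q(x)=((x+L)/2-\alpha L)_+$. Fredholm's expansion and Cauchy's determinant formula give
$$\det(1+uB)=\sum_{m\ge0}\frac1{m!}\int\exp\Big(-\sum_{i<j}\Phi(x_i-x_j)\Big)\prod_{i=1}^mu\rho(x_i)\,dx_i,$$
where
$$\Phi(x)=-\log\tanh^2(x/2)=4\sum_{l\ge1\text{ odd}}\frac{e^{-l|x|}}l,\qquad\int\Phi=\pi^2.$$

For a lower bound, let $p=\pi^{-2}q\,\mathbf 1_{|x|\le L-C}$. Restrict the integrals to $\{p>0\}$ and write the sum as an expectation over a Poisson process of intensity $p$. Jensen's inequality, Young's inequality and (4.11) yield
$$\log\det(1+uB)\ge\int p\log\frac{u\rho}p-\frac12\langle p,\Phi*p\rangle\ge\frac1{2\pi^2}\int_{-L}^Lq^2-O(L^2\log L).$$

For an upper bound, let $\Phi_0$ be a fixed partial sum of the series for $\Phi$, and put $A_0=\int\Phi_0$. Now take $p=A_0^{-1}q\,\mathbf 1_{|x|\le L+\sqrt L}$. The function $\Phi_0$ is positive definite. Applying this to the signed measure $\sum_i\delta_{x_i}-p\,dx$ gives Onsager's inequality
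$$\sum_{i<j}\Phi(x_i-x_j)\ge\sum_i\Big(\Phi_0*p(x_i)-\frac{\Phi_0(0)}2\Big)-\frac12\langle p,\Phi_0*p\rangle.$$
Since $q$ is Lipschitz and $\Phi_0$ has exponential tails, $\Phi_0*p\ge q-O(1)$ on $|x|\le L+3$. Summing the series and using (4.11), we get
$$\log\det(1+uB)\le\frac{A_0}2\int p^2+O\Big(\int u\rho\,e^{-q}\Big)=\frac1{2A_0}\int_{-L}^Lq^2+o(L^3).$$
As $A_0$ can be taken arbitrarily close to $\pi^2$, the two bounds show that
$$L^{-3}\log\det(1+e^{-\alpha L}B)\to F(\alpha):=\pi^{-2}\int_0^1(v-\alpha)_+^2\,dv.$$

The left side is convex in $\alpha$ and $F$ is $C^1$, so the derivatives converge too. That is, $S(\alpha):=\sum_ju\beta_j/(1+u\beta_j)$ satisfies $L^{-2}S(\alpha)\to-F'(\alpha)$. For $\alpha>0$,
$$S(\alpha)-2e^{-\alpha L}S(0)\le\#\{j:\beta_j>1\}\le(1+e^{-\alpha L})S(-\alpha).$$
Divide by $L^2$, let $L\to\infty$ and then $\alpha\downarrow0$, and use $-F'(0)=\pi^{-2}$. ∎

**Lemma 4.6.** *We have $\beta_1(12/5)<1<\beta_1(5/2)$.*

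*Proof.* By (4.9), $\Psi(s)=s(w-1)$ and
$$\Psi'(s)=\frac{\gamma(w+1)^{-2}+(2w^2)^{-1}}{2\gamma w(w^2-1)^{-2}-(2w^2)^{-1}}.$$
For chosen values $w_i>1$, let $s_i$ be given by (4.9). Let $\mathsf S=(1/(s_i+s_j))$ and $\mathsf A$ be the two Gram matrices in (2.6). By the min-max principle, if $\mathsf A-x\mathsf S$ has $j$ positive eigenvalues, then $\beta_j>x$. The checks below are exact rational computations, reported in rounded form.

For $\gamma=5/2$ take $w=(7/5,2,3,4)$. Then $s=(755,196,49,14)/336$ and
$$\mathsf A=2\begin{pmatrix}778/8287&106/559&102/353&20/57\\106/559&29/71&2/3&11/13\\102/353&2/3&122/103&8/5\\20/57&11/13&8/5&189/83\end{pmatrix}.$$
The vector $v=(60,36,6,1)^T$ gives $v^T(\mathsf A-\mathsf S)v\approx0.753>0$. Hence $\beta_1>1$.

For $\gamma=12/5$ take $w=(7/5,2,3)$. Then $s=(15/7,11/20,2/15)$ and
$$\mathsf A=2\begin{pmatrix}158/1655&43/223&62/211\\43/223&47/113&17/25\\62/211&17/25&74/61\end{pmatrix}.$$
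Gaussian elimination on $\mathsf A-0.17\,\mathsf S$ has pivots $0.151,\,-0.0103,\,0.0786$. On $\mathsf A-0.03\,\mathsf S$ it has pivots $0.184,\,0.0421,\,0.0099$. Thus $\beta_2>0.17$ and $\beta_3>0.03$. Since $\operatorname{tr}B=\gamma/2=1.2$, we conclude that $\beta_1<1$. ∎
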